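# The Multiscale Single-Index Model: Emergent Bias and the Failure of MSE Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiscale Single-Index Model (MSIM) has centered activations and no bias parameters. We ask whether training can create a bias anyway. With two layers this is impossible while the filters stay delocalized. We prove that it happens at depth $K=3$ for generic activations, and at depth $K=4$ for GELU. Online spherical SGD on the mean squared error (MSE) amplifies the error in one layer's central limit theorem into an order-one bias at the output. This occurs at an explicit time of order $\log d$, while every filter stays delocalized and moves by only $o(1)$. With a GELU output the bias diverges and the student becomes a constant. With probability $1-o(1)$, for every step size $\delta\le d^{-1-\epsilon_0}$, no filter is weakly recovered from $\exp(d^{c})$ samples. The correlation loss is known to recover the same teachers from polynomially many.

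## 1 Introduction

Many analyses of feature learning reduce SGD to a few overlaps between student and teacher [1]. In a deep network the hidden features are not Gaussian, so the reduction needs a universality argument. If a filter is spread over many coordinates, its preactivation is nearly Gaussian, and the remainder is treated as a perturbation.

The MSIM, a convolutional network with disjoint patches and one filter per layer [2], is a clean setting for this argument. Dai and Bruna [3] use it to show that online SGD on the MSE learns the depth-two model from $\widetilde O(d)$ samples. Bruna [4] shows that the correlation loss learns it at every depth $K$ from $\widetilde O(d^{K-1})$ samples, with step size $\widetilde\Theta(d^{-K/2})$. Both results hold on a favorable initialization event of constant probability. Both papers observe that for $K>2$ the gradient of the student's self-energy $\mathbb E f_\Theta^2$, of size $d^{-1/2}$, exceeds the signal, and both report poor recovery in experiments. The behavior of the MSE dynamics at these depths is left open in [3].

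We ask whether the student can exploit the remainder: **can a network without biases build one out of the error in its own central limit theorem?** A non-Gaussian preactivation gives a centered activation a small mean. The next layer multiplies that mean by the sum of its filter's entries, which can be of order $\sqrt d$ for a delocalized filter. We show that SGD finds this mechanism, compute when it does, and prove that it can prevent learning.

**Related Works.** The closest works are [3, 4], which prove no lower bound for the MSE dynamics. Edgeworth expansions were introduced for this model in [4], to show that the non-Gaussian corrections are harmless under the correlation loss.

For shallow models with product inputs, delocalization gives universality of the ODE limit [5] and recovery at the Gaussian rate [6]. The failures exhibited there require a localized initialization or target, or concern the diffusive limit. Non-Gaussian cumulants are also known to drive localization of receptive fields [7, 8]. Our failure is of order one, although all filters are random and remain delocalized.

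The product of a feature mean and a weight sum is the mean shift of [9]. Shvetsov et al. [10] show that it causes negative weight drift early in training when activations are not centered. Here the features are centered to leading order, and their mean is itself created by training.

**Notation:** $G\sim N(0,1)$ has density $\varphi$ and distribution function $\Phi$. For $x\in\mathbb R^d$ we write $\langle x\rangle=d^{-1}\sum_i x_i$, and powers of vectors are entrywise. Limits are as $d\to\infty$.

## 2 The Multiscale Single-Index Model

Let $Z^{(0)}=X\in(\mathbb R^d)^{\otimes K}$ have independent $N(0,1)$ entries. For unit filters $\Theta=(\theta_1,\dots,\theta_K)$, set
$$
Y^{(k)}_{i_{k+1},\dots,i_K}=\sum_{j}\theta_{k,j}Z^{(k-1)}_{j,i_{k+1},\dots,i_K},\qquad Z^{(k)}=\phi(Y^{(k)}),\qquad f_\Theta(X)=\psi(Y^{(K)}).
$$
Both $\phi(G)$ and $\psi(G)$ have mean zero and variance one, and we allow $\psi=\phi$. Define the *effective bias* and the Gaussian self-energy at that bias:
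$$
B(\Theta)=\mathbb E\,Y^{(K)},\qquad J(B)=\mathbb E\,\psi(G+B)^2 .
$$

**Assumption 2.1 (Non-degeneracy, informal).** The depth is $3$ or $4$, $J'(0)>0$, and certain explicit Edgeworth coefficients of $\phi$ are nonzero.

**Assumption 2.2 (Saturation, informal).** $J$ is increasing on $(-\infty,0]$, and $\psi$ flattens rapidly at $-\infty$.

The sign of $J'(0)$ is a convention, since one may reflect $\psi$ and $\theta_K$ together. Both assumptions hold at $K=4$ when $\phi=\psi$ is the normalized GELU used in the experiments of [3, 4]. They hold at $K=3$ for GELU with any sufficiently small nonzero shift of its argument (Proposition D.3).

## 3 Main Result

### 3.1 Setup

The teacher $\Theta^*$ and the initial student are independent and uniform on $(\mathbb S^{d-1})^K$. The loss is $L(\Theta)=\mathbb E(f_\Theta-f_{\Theta^*})^2$, and the overlaps are $m_k=\theta_k\cdot\theta_k^*$. Each step draws a fresh sample and updates all layers by
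$$
\theta_k\leftarrow\frac{\theta_k-\delta g_k}{\|\theta_k-\delta g_k\|},
$$
where $g_k$ is the spherical gradient of the squared error on that sample. Step $n$ occurs at *time* $n\delta$. With the coefficients $a,b$ of Appendix A, put
$$
\lambda=\sqrt{27b^2+9a^2},\qquad t_d=\frac{\log d}{2\lambda J'(0)} .
$$

**Theorem 3.1 (Informal).** *Let $\delta\le d^{-1-\epsilon_0}$ for a fixed $\epsilon_0>0$. The following hold with probability $1-o(1)$.*

- *Emergent bias. Under Assumption 2.1, the bias reaches order one at time $(1+o(1))t_d$, and the loss falls below $2$ by a constant. Up to then,*
$$
\max_k\|\theta_k-\theta_k(0)\|\le \frac{C}{\sqrt{\log d}},\qquad \max_k\|\theta_k\|_\infty\le d^{-1/7}. \tag{1}
$$
- *Failure of recovery. If Assumption 2.2 also holds, (1) persists until time $\exp(d^{c})$, so all overlaps remain $o(1)$. The loss is asymptotically a step function, dropping from $2$ to $1+\psi(-\infty)^2$ at time $t_d$.*

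The formal statement is Theorem C.7. For GELU the second plateau is about $1.23$.

**Continuous-time Analysis.** The following heuristic explains the case $K=3$. Put $x=\sqrt d\,\theta_2$, $M_3=\langle x^3\rangle$ and $r=\langle\sqrt d\,\theta_3\rangle$. The Edgeworth expansion gives $\mathbb E Z^{(2)}\approx bM_3/\sqrt d$, so
$$
B\approx b\,rM_3,\qquad L\approx 1+J(b\,rM_3).
$$
Both $r$ and $M_3$ start at order $d^{-1/2}$, so the initial gradient is small. The curvature, however, is of order one:
$$
\dot r\approx-J'(0)\,bM_3,\qquad \dot M_3\approx-27J'(0)\,b\,r .
$$
The initialization lies near a saddle with instability rate $\lambda J'(0)$, which explains $t_d$.

We make three remarks.

- *On universality.* The Gaussian proxy of the loss depends only on the overlaps, so it stays at $2+o(1)$. Beyond depth two, delocalization does not justify that proxy, even along the SGD trajectory.
- *On the depth-two theorem.* Proposition D.3 supplies a bounded activation $\phi=\psi$ satisfying the hypotheses of [3]. For this activation, their weak-recovery theorem holds at $K=2$ and its analogue is false at $K=3$.
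- *On the correlation loss.* Our range of step sizes contains that of [4]. Our conclusion also survives conditioning on any initialization event of constant probability. Changing only the loss therefore turns a polynomial sample complexity into at least $\exp(d^c)$.

### 3.2 Main Elements of the Proof

Appendix B expands the gradient coordinate by coordinate, with errors proportional to $J'(B)$. The expansion therefore remains accurate deep in saturation. We then measure progress by the *clock* $s_n=\sum_{j<n}\delta J'(B(\Theta_j))$. It advances by only $O(\log d)$ over the entire horizon, which lets us control the noise for exponentially many steps.

In Phase I the saddle amplifies $|r|$ from $d^{-1/2}$ to $1/\log d$. In Phase II the coordinates of $x$ follow Riccati-type equations, and the largest ones escape while the bulk barely moves. In Phase III these few coordinates drive $B$ downward and everything else is frozen. They produce a large bias while they are still polynomially small entries of $\theta_2$.

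## 4 Conclusions and Future Directions

At depths three and four, MSE training can lower the loss by turning a finite-width correction into a bias. For GELU outputs this switches the student off before it learns any filter.

The theorem is asymptotic, and its exponent $c$ is small. It does not cover step sizes $d^{-1-o(1)}$ and larger, or odd activations, for which every mean vanishes by symmetry. It also excludes unshifted GELU at $K=3$, where $b=0$. For GELU at $K\ge5$, a formal expansion gives a potential of degree $K-2$ in place of the quadratic saddle. This suggests saturation in time $O(1)$, which we have not proved.

# Appendix

## A Formalized Assumptions

Let $\alpha_j=\mathbb E\phi^{(j)}(G)$ and $\gamma_j=\mathbb E(\phi^2)^{(j)}(G)$, and let $\kappa_j$ be the cumulants of $\phi(G)$.

**(A1) Regularity.** The functions $\phi,\psi$ are smooth, and each derivative of order at least one is bounded. Both $\phi(G)$ and $\psi(G)$ have mean $0$ and variance $1$.

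**(A2) Non-degeneracy.** $J'(0)>0$, and one of the following holds.

- $K=3$ and $b:=\alpha_3\kappa_3/6\ne0$. In this case set $a=0$.
- $K=4$, $\alpha_3=0$, $a:=\alpha_1\alpha_4\kappa_4/24\neq0$ and $b:=\alpha_2\gamma_3\kappa_3/12\ne0$.

**(A3) Initialization and step size.** The $2K$ filters are independent and uniform, and $0<\delta\le d^{-1-\epsilon_0}$. Without loss of generality, $\epsilon_0\le 1/2$.

**(A4) Saturation.** For $B\le0$, we have $0<J'(B)\le Ce^{-|B|/C}$. Moreover, there is $\vartheta=\vartheta(B)\in[0,C(1+|B|)]$ such that for all $j\ge1$ and $y\in\mathbb R$,
$$
|\psi^{(j)}(y)|\le C_j(1+|B|)^{C_j}J'(B)\,e^{\vartheta(y-B)-\vartheta^2/2}. \tag{2}
$$

We always assume (A1)–(A3). Fix a closed interval $I$, with $0$ in its interior, on which $J'>0$. It is either compact or, under (A4), of the form $(-\infty,B_+]$. Then (2) holds on all of $I$, since on compact parts we may take $\vartheta=0$.

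The constant $c>0$ is small and is chosen last. The constants in $O(c)$ do not depend on $c$. **The symbol $\varepsilon$ denotes any quantity of absolute value at most $d^{-1/6+O(c)}$.** We set $\ell=\sqrt{\log d}$ and $\Gamma(B)=(1+|B|)^CJ'(B)$, where $C$ may grow from line to line.

## B Proof of the Population Gradient Estimates

Write $x_k=\sqrt d\,\theta_k$, $x_k^*=\sqrt d\,\theta_k^*$ and $x=x_2$. Define
$$
M_j=\langle x^j\rangle,\quad V=\langle|x|^K\rangle,\quad r=\langle x_K\rangle,\quad \bar m_k=|m_k|+\frac{\log d}{\sqrt d}.
$$
Let $q=\langle x_3\rangle$ if $K=4$, and $q=0$ if $K=3$. Put $w_{k,i}=1+|x_{k,i}|^{K-1}$ for $k\ge2$, and $w_{1,i}=1$.

### B.1 Initialization Event

**Lemma B.1.** *Fix $\beta\in(0,1)$. With probability $1-o(1)$, the following hold at initialization.*

1. *Every student and teacher filter satisfies $\|x_k\|_\infty\le2\ell$ and $|\langle x_k\rangle|+|\langle x_k^3\rangle|+|m_k|\le \log d/\sqrt d$. Its signed and absolute moments up to order $8$ are within $d^{-1/4}$ of those of $G$.*
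2. *The vector $x$ has an entry above $\ell$ and an entry below $-\ell$.*
3. *At most a fraction $d^{-\beta^2/3}$ of the entries of $x$ exceed $\beta\ell$ in absolute value.*

*Proof.* Write each filter as a normalized Gaussian vector. The moment and overlap bounds follow from Chebyshev's inequality. The rest follows from $\mathbb P(G>u\ell)=d^{-u^2/2+o(1)}$, independence, and Markov's inequality. ∎

We work on this event from now on.

### B.2 General Results on the Gradient

Let $\mathcal D$ be the region
$$
V\le 2d^{c},\qquad \max_{k\ge3}\|x_k\|_\infty\le\log d,\qquad |m_1|+|m_K|\le d^{-1/3},\qquad B\in I .
$$
The first condition gives $\|\theta_2\|_\infty\le(dV)^{1/K}/\sqrt d=\varepsilon$.

Let $D_{k,i}$ be $\sqrt d$ times the $i$-th coordinate of the spherical gradient in $\theta_k$. For example,
$$
D_{k,i}\langle x_k^j\rangle=j\big(x_{k,i}^{j-1}-\langle x_k^j\rangle x_{k,i}\big).
$$
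Write $H\simeq H'$ if $H-H'=\varepsilon$ and $D_{k,i}(H-H')=\varepsilon w_{k,i}$ for all $k,i$.

For one unit of layer $k$, let $\mathcal E_k[g]=\mathbb E g(Y^{(k)})$ and $B_k=\mathbb EY^{(k)}$. Let $\mu_k,v_k$ be the mean and variance of $Z^{(k)}$, so that $B_k=\sqrt d\langle x_k\rangle\mu_{k-1}$. None of these depend on $\theta_1$. Every unit is an $O(1)$-Lipschitz function of $X$, hence uniformly sub-Gaussian about its mean. We may therefore use Lemma D.1 and its notation $\|\cdot\|$ for functionals.

**Lemma B.2 (Hidden layers).** *Under the first two conditions of $\mathcal D$,*
$$
\sqrt d\,\mu_{K-1}\simeq U:=bM_3+q(aM_4+a'M_3^2),\qquad \sqrt d\,(v_{K-1}-1)\simeq W .
$$
*Here $a'$ is a constant. The function $W$ is a fixed polynomial in $M_3$ if $K=3$, and in $M_3,M_4,q,\langle x_3^3\rangle$ if $K=4$. For $l<K$,*
$$
|\mu_l|+|v_l-1|\le d^{-1/2+O(c)},\qquad \|D_{k,i}\mathcal E_l\|\lesssim d^{-1/2+O(c)}w_{k,i}.
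$$
*In particular, $B=r(U+\varepsilon)$, and $|D_{k,i}B_l|\le d^{O(c)}w_{k,i}$ for $l\le K$.*

*If also the first four moments of $x_2,\dots,x_{K-1}$ are within $o(1)$ of those of $G$, then for a constant $c_0$,*
$$
d\mu_{K-1}=\sqrt d\,\big(bM_3+(3a+o(1))q\big)+c_0+o(1). \tag{3}
$$

*Proof.* Apply Lemma D.1(a) to $g'$. The spherical projection removes the variance term, leaving
$$
\begin{aligned}
D_{k,i}\mathcal E_k[g]={}&\sqrt d\,\mu_{k-1}\mathcal E_k[g']\,D_{k,i}\langle x_k\rangle
+\frac{k_3\,\mathcal E_k[g''']}{6\sqrt d}D_{k,i}\langle x_k^3\rangle
+\frac{k_4\,\mathcal E_k[g^{(4)}]}{24d}D_{k,i}\langle x_k^4\rangle\\
&+O\big(d^{-3/2}(x_{k,i}^4+|x_{k,i}|\langle|x_k|^5\rangle)\big),
\end{aligned} \tag{4}
$$
where $k_3,k_4$ are the cumulants of $Z^{(k-1)}$.

At layer two the inputs have cumulants $0,1,\kappa_3,\kappa_4$, and each extra factor $|x_i|/\sqrt d$ is $\varepsilon$. Hence (4) and Lemma D.1(b) give
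$$
\sqrt d\,\big(\mathcal E_2[g]-\mathbb Eg(G)\big)\simeq\tfrac{\kappa_3}{6}M_3\,\mathbb Eg'''(G). \tag{5}
$$
Taking $g=\phi$ and $g=\phi^2$ settles $K=3$. In that case (3) is Lemma D.1(b).

Let $K=4$. Since $\alpha_3=0$, (5) gives $\sqrt d\,\mathcal E_2[\phi''']=\kappa_3\alpha_6M_3/6+\varepsilon$. Keeping the next order in (4) and in Lemma D.1(b),
$$
d\mu_2\simeq N:=\tfrac{\alpha_4\kappa_4}{24}M_4+\tfrac{\alpha_6\kappa_3^2}{72}M_3^2 .
$$
Thus $\sqrt d\,B_3\simeq qN$, and (5) gives $\sqrt d(v_2-1)\simeq\gamma_3\kappa_3M_3/6$. At layer three, use Lemma D.1(b) for the value, (4) for $D_{3,i}$, and Lemma D.1(c) for $D_{2,i}$. This yields
$$
\sqrt d\,\big(\mathcal E_3[g]-\mathbb Eg(G)\big)\simeq qN\,\mathbb Eg'(G)+\tfrac{\gamma_3\kappa_3}{12}M_3\,\mathbb Eg''(G)+\tfrac{\kappa_3}{6}\langle x_3^3\rangle\,\mathbb Eg'''(G).
$$
Again take $g=\phi$ and $g=\phi^2$.

Under the hypothesis of (3), the quantities $B_3$, $v_2-1$ and $\sum_i\theta_{3,i}^3$ are all $o(d^{-1/2})$. Lemma D.1(b) then gives
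$$
d\mu_3=\alpha_1\,dB_3+\tfrac{\alpha_2}{2}\,d(v_2-1)+\tfrac{\alpha_4\kappa_4}{8}+o(1),
$$
$$
d(v_2-1)=\tfrac{\gamma_3\kappa_3}{6}\sqrt d\,M_3+\tfrac{\gamma_4\kappa_4}{8}+o(1).
$$
Finally, $\alpha_1dB_3=\sqrt d\,q(3a+o(1))$. ∎

**Proposition B.3 (Reduced gradient).** *On $\mathcal D$ we have $L=1+J(B)+o(1)$. Let $h_2=J''/(2J')$ and $h_3=\kappa_3J'''/(6J')$, evaluated at $B$. Then $|h_2|+|h_3|\lesssim(1+|B|)^C$, and for $2\le k<K$,*
$$
\frac{D_{k,i}L}{J'(B)}=r\,(D_{k,i}U+\varepsilon w_{k,i})+\frac{h_2D_{k,i}W+\varepsilon w_{k,i}}{\sqrt d}. \tag{6}
$$
*At the top layer, with the first $\varepsilon$ independent of $i$,*
$$
\begin{aligned}
\frac{D_{K,i}L}{J'(B)}={}&(1+\varepsilon)\sqrt d\,\mu_{K-1}(1-rx_{K,i})+\frac{h_3D_{K,i}\langle x_K^3\rangle+\varepsilon}{\sqrt d}\\
&+O\big((1+|B|)^C\bar m_1\bar m_2(|x_{K,i}|+|x^*_{K,i}|)\big).
\end{aligned} \tag{7}
$$
*The spherical gradient in $\theta_1$ has norm $O(\Gamma(B)\bar m_2\bar m_K)$.*

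*Proof.* By Lemmas B.1 and D.1(b) and induction on the layer, the teacher's means are $d^{-1/2+o(1)}$ and its variances are $1+O(d^{-1/2+o(1)})$.

Let $\Delta_k$ be the joint law of a student and teacher unit $(Y^{(k)},Y^{*(k)})$ minus the product of its marginals. Put $F(y,y^*)=(\psi(y)-\psi(y^*))^2$ and $g(y)=\mathbb EF(y,Y^{*(K)})$. Then
$$
L=\mathcal E_K[g]+\Delta_K[F].
$$

Since $|B|\le d^{O(c)}$, Lemma D.1(e) applies at the top layer. It gives $\mathcal E_K[g]=1+J(B)+o(1)$ and
$$
\mathcal E_K[g^{(j)}]=J^{(j)}(B)+\varepsilon J'(B),\qquad |J^{(j)}(B)|\lesssim\Gamma(B)\qquad(1\le j\le4).
$$
Insert these and Lemma B.2 into Lemma D.1(c) for $k<K$, and into (4) for $k=K$. This gives (6) and the first line of (7), with $\mathcal E_K[g]$ in place of $L$.

For the teacher term, Lemma D.1(d) gives $\|\Delta_l\|\lesssim\bar m_1\cdots\bar m_l$. Apply its second estimate at layer $k\ge2$ and its third estimate at each higher layer, using the bounds of Lemma B.2. We obtain
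$$
|D_{k,i}\Delta_K[F]|\lesssim\Gamma(B)\Big[(|x_{k,i}|+|x_{k,i}^*|)\prod_{l\ne k}\bar m_l+d^{O(c)}w_{k,i}\prod_l\bar m_l\Big].
$$
Any product containing $\bar m_1\bar m_K\lesssim d^{-2/3}$ is absorbed into the $\varepsilon/\sqrt d$ terms. The only other product is the last term of (7).

Finally, $L$ depends on $\theta_1$ only through $m_1$. Gaussian integration by parts gives $\|\partial_{m_1}\Delta_1\|\lesssim1$, and the marginals do not depend on $m_1$. The third estimate of Lemma D.1(d) then gives $|\partial_{m_1}L|\lesssim\Gamma(B)\bar m_2\cdots\bar m_K$. ∎

## C Proof of Discrete-Time Online SGD Dynamics

### C.1 Setups

Recall the clock $s_n=\sum_{j<n}\delta J'(B(\Theta_j))$. Let $n_*$ be the first step at which $\Theta_n\notin\mathcal D$, or $V>d^c$, or $s_n>\log^2d$. **All trajectories below are stopped at $n_*$.** Lemma C.6 identifies how this stop occurs.

For an observable $H$, define its velocity $\dot H=-\nabla H\cdot\nabla L/J'(B)$, using spherical gradients. Thus $\dot x_{k,i}=-D_{k,i}L/J'(B)$. An integral $\int\cdot\,ds$ denotes the sum with weights $s_{j+1}-s_j$. On an interval of steps, $\operatorname{err}(H)$ is the increment of $H$ minus $\int\dot H\,ds$. Put $\zeta=d^{-\epsilon_0/4}$, so that $\varepsilon\ll\zeta$.

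**Lemma C.1 (Martingale and discretization errors).** *With probability $1-o(1)$, the following hold on every interval of steps in $[0,n_*]$, with maxima taken over that interval:*
$$
|\operatorname{err}(x_{k,i})|\le\zeta(1+\max|x_{k,i}|)\quad\text{for all }k,i, \tag{8}
$$
$$
|\operatorname{err}(H)|\le\zeta(d^{-1/2}+\max|H|)\quad\text{for }H\in\{r,q,m_1,m_K\}. \tag{9}
$$
*As long as $\|x\|_\infty\le\log d$ and $V\le10$, (9) also holds for $M_1$ and $m_2$, and*
$$
|\operatorname{err}(M_3)|\le\zeta(d^{-1/2}+\max|M_1|+\max|M_3|). \tag{10}
$$

*Proof.* The update is exactly
$$
\theta_k(n+1)=\theta_k(n)-\delta g_k-\eta_n\theta_k(n+1),\qquad 0\le\eta_n\le\delta^2\|g_k\|^2 .
$$
By Lemma D.2, $\mathbb E\|g_k\|^2\le J'(B)d^{1+O(c)}$. The clock is at most $2\log^2d$, so $\mathbb E\sum_n\eta_n\le\delta d^{1+O(c)}$. Hence $\sum_n\eta_n=o(\zeta)$ with high probability, which bounds every normalization error.

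For a dyadic level $T\ge1$, consider the martingale $\sum_n\delta\sqrt d\,(g_{k,i}-\mathbb E g_{k,i})\mathbf 1\{|x_{k,i}|\le T\}$, where expectations are conditional on the past. By the Burkholder–Rosenthal inequality and Lemma D.2, its maximum has $L^p$ norm at most
$$
C_p\,T\,d^{1/2+O(c)}\big(\delta^{1/2}+\delta^{1-1/p}\big)\le C_pT\,d^{-\epsilon_0/2+O(c)} .
$$
Take $p$ large and use a union bound over $k,i,T$. This proves (8).

Each observable in (9) is linear in one filter. By Lemma D.2 its martingale has variance at most $\delta d^{O(c)}=o(\zeta^2/d)$, so Doob's inequality proves (9).

In the range of (10) we have $J'(B)\asymp1$, so there are $O(\delta^{-1}\log^2d)$ steps. Expand
$$
(1+\eta_n)^3M_3(n+1)=M_3(n)-\frac{3\delta}{\sqrt d}\sum_ix_i^2g_{2,i}+3\delta^2\sum_ix_ig_{2,i}^2-\delta^3\sqrt d\sum_ig_{2,i}^3 .
$$
The linear term is handled as in (9). By the last claim of Lemma D.2, the conditional means of the quadratic terms sum to at most $\delta d^{1+O(c)}(\max|M_1|+d^{-1/2})$. Their martingale part has $L^2$ norm at most $\delta^{3/2}d^{1+O(c)}$. The cubic terms have expected absolute sum at most $\delta^2d^{3/2+O(c)}$. The last two bounds are $o(\zeta/\sqrt d)$. ∎

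Apart from one condition on the initialization in Lemma C.3, the rest of the argument is deterministic. Proposition B.3 gives
$$
\dot x_i=-r\big[(3b+6a'qM_3)(x_i^2-M_3x_i)+4aq(x_i^3-M_4x_i)\big]+\varepsilon w_{2,i}, \tag{11}
$$
$$
\dot x_{K,i}=-U(1-rx_{K,i})+\varepsilon,\qquad
\dot x_{3,i}=-r(aM_4+a'M_3^2)(1-qx_{3,i})+\varepsilon\ \ \text{ if }K=4. \tag{12}
$$
Since $|\dot x_i|\le d^{1/2+O(c)}(1+|x_i|)$, (8) implies:

> $(\ast)$ Over a clock interval of length at most $1/d$, each $1+|x_i|$, and hence $V$, changes by a factor $1+o(1)$.

One step advances the clock by $O(\delta)$. Thus overshoots are negligible in the bootstrap arguments below.

Define $\tau=\zeta+\int_0|r|\,ds$.

**Lemma C.2 (Coordinate comparison).** *There is $\beta_0>0$ such that, as long as $V\le10$, we have $|q|\lesssim\tau$ and*
$$
(1+|x_i(0)|)\,\tau\le\beta_0\quad\Longrightarrow\quad|x_i-x_i(0)|\lesssim\tau\,(1+x_i(0)^2).
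$$

*Proof.* Averaging (12) gives $|\dot q|\lesssim|r|+\varepsilon$, so (9) gives $|q|\lesssim\tau$. While $|x_i|\le2(1+|x_i(0)|)$, we have $|qx_i|\lesssim1$. Then (11) gives $|\dot x_i|\lesssim|r|(1+x_i(0)^2)+\varepsilon$. Integrate and use (8). For small $\beta_0$, the resulting bound keeps $|x_i|$ strictly below $2(1+|x_i(0)|)$. ∎

### C.2 Phase I Dynamics

Let $n_1$ be the first step with $|r|\ge1/\log d$.

**Lemma C.3 (Escape from the saddle).** *With probability $1-o(1)$ there is a sign $\varsigma$ such that, up to $n_1$,*
$$
\varsigma r\ge-\frac{\log d}{\sqrt d},\qquad \tau+\int|U|\,ds\lesssim\frac1{\log d},\qquad s\le(1+o(1))\frac{\log d}{2\lambda}.
$$
*At $n_1$, the last bound is an asymptotic equality and $\varsigma r=(1+o(1))/\log d$.*

*Proof.* Let $z=\sqrt d\,(r,q,M_1,M_3,m_2)$, and let $\Xi$ be one plus the running maximum of $|z|$. Assume for now that
$$
V\le10,\qquad \Xi+\int\Xi\,ds\le\sqrt d\,\ell^{-3/2}. \tag{13}
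$$
Then Lemma C.2 applies to every coordinate. Together with (12), it shows that $\|x\|_\infty\le3\ell$, and that the moments of $x_2,\dots,x_K$ up to order six stay within $o(1)$ of those of $G$. In particular, $V\le4$ and $B=o(1)$.

Put $\rho=\sqrt d\,r$ and $u=\sqrt d\,(bM_3+3aq)$. Average (7) and use (3). Also use (6) in $\dot M_3=3\langle x^2\dot x\rangle$ and in $\dot q$. For constants $e_1,e_2,e_3$ depending only on $\phi,\psi$, we get
$$
\dot\rho=-u+e_1+o(\Xi),\qquad \sqrt d\,\dot M_3=-27b\rho+e_2+o(1+|\rho|),\qquad \sqrt d\,\dot q=-3a\rho+e_3+o(1+|\rho|).
$$
By (6), all components of $z$ other than $\rho$ have velocity $O(1+|\rho|)$.

For suitable constants $e_\pm$, the variables $\xi_\pm=\lambda\rho\mp u+e_\pm$ satisfy $\dot\xi_\pm=\pm\lambda\xi_\pm+o(\Xi)$. By Lemma C.1 and Gronwall's inequality, for $0\le s'-s\le2$,
$$
\xi_\pm(s')=e^{\pm\lambda(s'-s)}\xi_\pm(s)+o(\Xi(s)). \tag{14}
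$$
The velocity bounds also give
$$
\Xi\lesssim\Xi(0)+\max(|\xi_+|+|\xi_-|)+\int(1+|\xi_+|+|\xi_-|)\,ds . \tag{15}
$$

The vector $z(0)$ is tight, and $\rho(0)$ is asymptotically standard normal and independent of $u(0)$. So the event $\{\Xi(0)\le T,\ |\xi_+(0)|\ge1/T\}$ has limiting probability tending to one as $T\to\infty$. Work on this event.

Suppose that $\Xi\le C_T|\xi_+|$ up to some clock time. By (14), up to one clock unit later, $\xi_+$ keeps its sign and grows at exponential rate $\lambda+o(1)$. Over the same period, $|\xi_-|\le CT+o(|\xi_+|)$. Then (15) gives
$$
\Xi\le C|\xi_+|+CT(1+s),
$$
with $C$ independent of $C_T$. This closes the induction when $C_T$ is large.

It follows that $\rho=(1+o(1))\xi_+/(2\lambda)+O(T)$ and $|\xi_+|=|\xi_+(0)|e^{(\lambda+o(1))s+o(1)}$. Up to $n_1$ we therefore have $\Xi+\int\Xi\,ds\lesssim\sqrt d/\log d$, which improves (13). The claims follow with $\varsigma=\operatorname{sign}\xi_+(0)$, on letting $T\to\infty$ slowly. ∎

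### C.3 Phase II Dynamics

We fix signs by setting
$$
R=\varsigma r,\qquad A=-4\varsigma aq,\qquad y=-\operatorname{sign}(\varsigma b)\,x,\qquad \widehat U=-\varsigma U .
$$
Equations (11) and (12) become
$$
\dot y_i=R\big[(3|b|+O(|qM_3|))\,y_i^2+Ay_i^3-\Lambda y_i\big]+\varepsilon w_{2,i}, \tag{16}
$$
$$
\dot R=(1-r^2)\widehat U+\varepsilon,\qquad \dot A=4a(aM_4+a'M_3^2)(1-q^2)R+\varepsilon. \tag{17}
$$
Here $\Lambda$ does not depend on $i$, and $|\Lambda|\lesssim|M_3|+|q|(M_3^2+M_4)$. Also
$$
\widehat U=|b|\langle y^3\rangle+\tfrac A4\big(M_4+O(M_3^2)\big),\qquad B=-R(\widehat U+\varepsilon). \tag{18}
$$
If $K=3$, then $A=0$.

Fix a small $\beta>0$, depending only on $\phi$. Call $i$ *light* if $|x_i(0)|\le\beta\ell$, and *heavy* otherwise. The heavy fraction is at most $d^{-c_1}$, where $c_1=\min(\beta^2/3,\epsilon_0/4)$. We take $c\ll c_1$. Let $n_2$ be the first step with $\|x\|_\infty>d^{c_1/8}$.

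**Lemma C.4 (Escape of the largest coordinates).** *On $[n_1,n_2]$,*
$$
\frac1{2\log d}\le R\lesssim\frac1\ell,\qquad \tau+\int|U|\,ds\lesssim\frac1\ell,\qquad |M_3|\lesssim\tau,\qquad V\le4,\qquad B=o(1).
$$
*If $K=4$, then $A\asymp\tau\gtrsim1/\log d$. The phase lasts for clock time $O(\ell)$.*

*Proof.* Assume for now that, from $n_1$ on,
$$
\tau\le\frac{2}{|b|\ell},\qquad V\le10,\qquad \frac1{2\log d}\le R\le\ell^{-1/2}. \tag{19}
$$
The exponential growth in Phase I gives $\tau(n_1)\asymp1/\log d$.

*Step 1: moments.* Lemma C.2 applies to every light coordinate. Up to $n_2$, heavy coordinates contribute $O(d^{-c_1/2})$ to moments of order at most four. Hence, starting from step $0$,
$$
V\le4,\qquad M_4=3+o(1),\qquad |M_3|\lesssim\tau+d^{-c_1/2}.
$$
By (17), $A=(12a^2+o(1))\tau+O(\zeta)$. Also $\Lambda=o(1)$.

*Step 2: the top filter keeps its direction.* For light $i$ we have $|Ay_i|\le|b|$, provided $\beta$ is small. So the quadratic and cubic terms in (16) have a nonnegative sum. Since $R\ge-\log d/\sqrt d$ from step $0$ on, we obtain
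$$
\dot y_i\ge-R\Lambda y_i-|\varepsilon| .
$$
Integrating with (8) gives $y_i\ge\omega\,y_i(0)-O(\zeta\log^3d)$. The factor $\omega=\prod_j(1-R\Lambda(s_{j+1}-s_j))=1+o(1)$ is the same for all $i$.

Now cube and average. Using $|\langle y(0)^3\rangle|\le\log d/\sqrt d$ and the bound on heavy coordinates, we find $\langle y^3\rangle\ge-d^{-c_1/3}$. Thus (18) gives, after $n_1$,
$$
-Cd^{-c_1/3}\le\widehat U\le C\tau .
$$
Define $\widehat R=R(n_1)+\int_{n_1}|\widehat U|\,ds$. By (17) and (9), $R=(1+o(1))\widehat R$. The clock derivatives of $\widehat R$ and $\tau$ are $|\widehat U|$ and $R$, and $\widehat R\,|\widehat U|\lesssim\tau R$. Integrating gives $\widehat R\lesssim\tau$. This improves both bounds on $R$ in (19).

*Step 3: the largest coordinate bounds $\tau$.* Choose $i$ with $y_i(0)\ge\ell$. By Lemma C.2, $y_i(n_1)\ge\frac34\ell$. After $n_1$, (16) gives $\dot y_i\ge2|b|Ry_i^2$ while $y_i\ge\ell/2$. By (8), $\tau$ increases by at most $(1+o(1))/(2|b|T)$ between the times at which $y_i$ first reaches $T$ and $2T$. Summing over $T=2^j\cdot\frac34\ell$ gives
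$$
\tau\le\frac{4+o(1)}{3|b|\ell}.
$$
This closes (19). The duration is at most $2\tau\log d=O(\ell)$. ∎

### C.4 Phase III Dynamics

**Lemma C.5 (Growth of the bias).** *The interval $[n_2,n_*]$ lasts for clock time at most $d^{-c_1/10}$. During it, light coordinates move by at most $d^{-c_1/11}$, and*
$$
B=-(1+o(1))\,\omega_d\,(V+O(1)), \tag{20}
$$
*where $\omega_d$ is constant in time and $\log^{-2}d\lesssim\omega_d=o(1)$. Moreover, $V(n')\ge(1-o(1))V(n)-O(1)$ whenever $n_2\le n\le n'\le n_*$.*

*Proof.* Consider the first $d^{-c_1/10}$ units of clock time after $n_2$. The velocities of $R$, $A$, and all coordinates with $|y_i|\le\log d$ are at most $d^{O(c)}$. So $R$ and $A$ change by factors $1+o(1)$, and light coordinates move as claimed. By Hölder's inequality, heavy coordinates contribute at most
$$
d^{-c_1(1-j/K)}V^{j/K}\le d^{-c_1/5} \tag{21}
$$
to $\langle|y|^j\rangle$ for each integer $j<K$.

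If $K=4$, it follows that $|M_3|\lesssim\tau\asymp A$. Then (18) gives (20) with $\omega_d=R(n_2)A(n_2)/4$.

If $K=3$, the inequality $\dot y_i\ge-R\Lambda y_i-|\varepsilon|$ holds in all three phases for every coordinate with $|y_i|\le\log d$. Also $\int|R\Lambda|\,ds=o(1)$. Hence no coordinate falls below $-3\ell$, and $\langle y^3\rangle=V+O(1)$. This gives (20) with $\omega_d=|b|R(n_2)$.

In either case, (16) shows that $|y_i|$ has velocity at least $y_i^2/\log^2d$ whenever $|y_i|\ge\frac12d^{c_1/8}$. Indeed, for $K=3$ such a coordinate is positive, for $K=4$ the cubic term dominates, and $|\Lambda|\le d^{O(c)}$. By the doubling argument of Lemma C.4, the coordinate that triggered $n_2$ would exceed $\sqrt d$ within clock time $O(d^{-c_1/8}\log^2d)$. So $n_*$ occurs within the window considered.

By (8), a coordinate with $|y_i|\ge d^{c_1/8}$ can later shrink only by a factor $1-O(\zeta)$. All other coordinates contribute $O(1)$ to $V$. This proves the last claim. ∎

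**Lemma C.6 (The exit).** *The bounds (1) hold on $[0,n_*]$. Moreover, $n_*>n_2$, and at $n_*$ either $V>d^c$ or $B<\inf I$.*

*Proof.* Lemmas C.3–C.5 give $s=O(\log d)$ and $B\le o(1)$ throughout. They also give
$$
\int\big(|U|+|r|(1+V)^2\big)\,ds\lesssim1/\ell .
$$
By (12) and (8), $|x_{k,i}-x_{k,i}(0)|\lesssim(1+|x_{k,i}(0)|)/\ell$ for $k\ge3$. This proves (1) for those layers, and shows that $\|x_k\|_\infty\le3\ell$. For $k=2$, (1) follows from Lemmas C.2 and C.5, estimate (21) with $j=2$, and $\|\theta_2\|_\infty=\varepsilon$. In particular, $\bar m_2=o(1)$.

Pair (7) with $x_K^*$, and use $\sqrt d\,\mu_{K-1}r=B$ and $|\langle x_K^*\rangle|\le\log d/\sqrt d$. Together with the first-layer bound of Proposition B.3, this gives
$$
\|\dot\theta_1\|+|\dot m_K|\lesssim\big(|B|+(1+|B|)^C\bar m_2\big)(\bar m_1+\bar m_K)+d^{-1/2+O(c)} .
$$
The coefficient of $\bar m_1+\bar m_K$ is $o(1)$ in Phases I and II, and at most $d^{O(c)}$ in Phase III. Its integral is therefore $o(\log d)$. Gronwall's inequality and (9) give
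$$
\bar m_1+\bar m_K+\int\|\dot\theta_1\|\,ds\le d^{-1/2+O(c)} .
$$
With (8), this proves (1) for $k=1$.

Only the two stated exits remain, and neither can occur by step $n_2$. ∎

### C.5 Main Theorem

**Theorem C.7.** *Assume (A1)–(A3). Each of the following holds with probability $1-o(1)$.*

*(i) Fix $B_-<0$ with $J'>0$ on $[B_-,0]$, and let $n_-$ be the first step with $B\le B_-$. Then (1) holds up to $n_-$, and*
$$
n_-\delta=(1+o(1))t_d,\qquad L(\Theta_{n_-})=1+J(B_-)+o(1).
$$

*(ii) Assume also (A4). There is $c'=c'(\phi,\psi,\epsilon_0)>0$ such that (1) holds whenever $n\delta\le\exp(d^{c'})$. For each fixed $\eta>0$, uniformly in $n$,*
$$
L(\Theta_n)=\begin{cases}2+o(1),& n\delta\le(1-\eta)t_d,\\ 1+\psi(-\infty)^2+o(1),&(1+\eta)t_d\le n\delta\le\exp(d^{c'}).\end{cases}
$$
*In the second range, $\mathbb E(f_{\Theta_n}-\psi(-\infty))^2=o(1)$.*

*Proof.* Up to $n_2$ we have $B=o(1)$, so $L=2+o(1)$ and $s_n=(J'(0)+o(1))n\delta$. Lemmas C.3 and C.4 give $n_2\delta=(1+o(1))t_d$. Phase III has clock length $o(1)$, so the time it spends with $B$ in any fixed compact subset of $I$ is $o(1)$.

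(i) Choose $I$ compact, with $B_-$ in its interior. By Lemma C.6 and (20), $B<\inf I$ at $n_*$. So $B$ crosses $B_-$ within time $o(1)$ after $n_2$. By $(\ast)$ and (20), the overshoot is $o(1)$. Proposition B.3 gives the loss.

(ii) Choose $I=(-\infty,B_+]$, so that $V>d^c$ at $n_*$. By $(\ast)$, the steps before $n_*$ with $V>d^c/2$ take clock time at least $1/(2d)$. On those steps, (20) and (A4) give
$$
J'(B)\le C\exp\big(-d^c/(C\log^2d)\big).
$$
Hence $n_*\delta>\exp(d^{c/2})$, and we take $c'=c/2$.

Fix $T>0$. The bias falls below $-2T$ within time $o(1)$ after $n_2$. By (20) and the last claim of Lemma C.5, it then stays below $-T$ until $n_*$. Thus $B\to-\infty$ uniformly in the second range.

Assumption (A4) forces $\vartheta(B)>0$ for very negative $B$. So $\psi'$ decays exponentially at $-\infty$, and $\psi(-\infty)$ exists. Since $Y^{(K)}-B$ is uniformly sub-Gaussian, $f_\Theta\to\psi(-\infty)$ in $L^2$. Proposition B.3 gives the loss. ∎

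## D Auxiliary Lemmas

### D.1 Stein Bounds

Call a smooth function *admissible* if $|\partial^\alpha F(z)|\le C_\alpha e^{C_\alpha|z|}$ for all $\alpha$. For a linear functional $\nu$, write $\|\nu\|\lesssim T$ if $|\nu[F]|\le CT$, where $C$ depends only on a fixed finite number of the $C_\alpha$. Composition with $\phi$ preserves admissibility.

Let $(Z_i,Z_i^*)$ be i.i.d. with a uniformly sub-Gaussian law $\pi$, and let $\mu,v,k_3,k_4$ be the cumulants of $Z_i$. For unit vectors $\theta,\theta^*$, put
$$
Y=\sum_i\theta_iZ_i,\quad Y^*=\sum_i\theta_i^*Z_i^*,\quad P_j=\sum_i\theta_i^j,\quad \bar m=|\theta\cdot\theta^*|+\|\theta^*\|_\infty .
$$
Let $\pi^0$ be the product of the marginals of $\pi$, and let $\nu=\pi-\pi^0$. Define $\mathcal E[g]=\mathbb Eg(Y)$ and $\Delta[F]=(\mathbb E_\pi-\mathbb E_{\pi^0})F(Y,Y^*)$. Let $\partial$ be the derivative in a parameter of $\pi$ that leaves its second marginal fixed.

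Parts (a) and (b) below are classical cumulant expansions [11]. We include the arguments because part (e) uses the form of their remainders.

**Lemma D.1 (One layer).** *Suppose $\mathbb EY$ and $\mathbb EY^*$ are bounded and $g$ is admissible.*

*(a)* $\ \mathbb E[Z_ig(Y)]=\mu\mathcal E[g]+v\theta_i\mathcal E[g']+\frac{k_3}2\theta_i^2\mathcal E[g'']+\frac{k_4}6\theta_i^3\mathcal E[g''']+O(\theta_i^4)$.

*(b) If $\mathcal G$ denotes expectation under $N(\mathbb EY,v)$, then*
$$
\mathcal E[g]=\mathcal G\Big[g+\tfrac{k_3P_3}6g'''+\tfrac{k_4P_4}{24}g^{(4)}+\tfrac{k_3^2P_3^2}{72}g^{(6)}\Big]+O(\|\theta\|_5^5).
$$

*(c)* $\ \partial\mathcal E[g]=P_1\,\partial\mu\,\mathcal E[g']+\frac12\partial v\,\mathcal E[g'']+O(\|\theta\|_\infty\|\partial\pi^0\|)$.

*(d) We have*
$$
\|\Delta\|\lesssim\bar m\|\nu\|,\qquad
\|\partial_{\theta_i}\Delta\|\lesssim(|\theta_i^*|+\bar m|\theta_i|+\bar m|\mu|)\|\nu\|,
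$$
$$
\|\partial\Delta\|\lesssim\bar m\|\partial\nu\|+\sqrt d\,\bar m\|\nu\|\|\partial\pi^0\| .
$$

*(e) Replace boundedness of $B=\mathbb EY$ by the conditions $B\in I$, $|B|\le d^{O(c)}$ and $|\mu|+|v-1|+\|\theta\|_\infty=\varepsilon$. Let $F=(\psi(y)-\psi(y^*))^2$ and $g=\mathbb EF(\cdot,Y^*)$. Then (a) holds for $g'$, (b) and (c) hold for $g$ and its first four derivatives, and (d) holds on $F$, with all bounds multiplied by $\Gamma(B)$.*

*Proof.* (a) Taylor expand both sides in $\theta_iZ_i$ around $Y-\theta_iZ_i$. The terms of order at most three agree by the moment–cumulant relation.

(b) Let $Y_t=\mathbb EY+\sqrt t\,(Y-\mathbb EY)+\sqrt{(1-t)v}\,G$. Part (a) and Gaussian integration by parts give
$$
\frac{d}{dt}\mathbb Eg(Y_t)=\frac{\sqrt t}{4}k_3P_3\,\mathbb Eg'''(Y_t)+\frac t{12}k_4P_4\,\mathbb Eg^{(4)}(Y_t)+O(\|\theta\|_5^5).
$$
Integrate and iterate. The omitted terms are controlled by $|P_3|^3$, $|P_3|P_4$ and $P_4^2$. Each is at most $\|\theta\|_5^5$, by Jensen's inequality with weights $\theta_i^2$.

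(c) The product rule gives $\partial\mathcal E[g]=\sum_i\partial\pi^0[g_i]$, where $g_i(z)=\mathbb E[g(Y)\mid Z_i=z]$. Expansion at $z=\mu$ gives
$$
g_i(z)=g_i(\mu)+\theta_i(z-\mu)\mathcal E[g']+\tfrac12\theta_i^2(z-\mu)^2\mathcal E[g'']+\theta_i^3R_i(z),
$$
with $R_i$ admissible. Apply $\partial\pi^0$ and sum.

(d) Let $F_{i,t}(z,z^*)$ be the expectation of $F(Y,Y^*)$ when pair $i$ equals $(z,z^*)$ and the other pairs have law $\pi^0+t\nu$. Then $\Delta[F]=\int_0^1\sum_i\nu[F_{i,t}]\,dt$. Both $\nu$ and $\partial\nu$ annihilate functions of one variable. Modulo such functions,
$$
F_{i,t}=\theta_i\theta_i^*\big[zz^*\,\mathbb E_{\pi^0+t\nu}\partial_1\partial_2F+(|\theta_i|+|\theta_i^*|)R_i\big],
$$
with $R_i$ admissible. Since $\sum_i|\theta_i\theta_i^*|(|\theta_i|+|\theta_i^*|)\le2\|\theta^*\|_\infty$, the first estimate follows.

The same argument with pair $i$ frozen shows that
$$
F_{i,1}-F_{i,0}=\bar m\|\nu\|\,\big(R_i'(z^*)+\theta_iR_i''(z,z^*)\big),
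$$
with admissible $R_i',R_i''$. The other two estimates follow from these displays and the identities
$$
\partial_{\theta_i}\Delta[F]=\nu[z\widetilde F_{i,1}]+\pi^0[z(\widetilde F_{i,1}-\widetilde F_{i,0})],\qquad \widetilde F=\partial_1F,
$$
$$
\partial\Delta[F]=\sum_i\partial\nu[F_{i,1}]+\sum_i\partial\pi^0[F_{i,1}-F_{i,0}] .
$$
For the first identity, note that $\widetilde F_{i,1}$ depends on $z^*$ only through $\theta_i^*z^*$. For the second, $\partial\pi^0$ annihilates functions of $z^*$, and $\|\theta\|_1\le\sqrt d$.

(e) Every remainder above averages derivatives of $F$ of bounded order, with at least one derivative in $y$. Such derivatives are bounded by $C(1+|y|+|y^*|)\sum_{1\le j\le C}|\psi^{(j)}(y)|$. They are evaluated at $S=Y$ or $S=Y_t$, with at most two summands frozen or rescaled.

Sub-Gaussianity gives $\log\mathbb Ee^{u\theta_i(Z_i-\mu)}=\frac12u^2\theta_i^2v+O(|u\theta_i|^3)$ for $|u|\le d^{O(c)}$. Hence $\mathbb Ee^{u(S-B)}\lesssim e^{u^2/2}$, up to an admissible factor $e^{|z|}$ for each frozen summand. Apply (2) and Hölder's inequality with exponent $1+(1+\vartheta)^{-2}$. For any random variable $T$, this gives
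$$
\mathbb E|\psi^{(j)}(S)\,T|\lesssim\Gamma(B)\,\|T\|_{1+(1+\vartheta)^2}. \tag{22}
$$
The remaining factors have $L^p$ norms polynomial in $p$ and $|B|$, so they are absorbed into $\Gamma(B)$. Bound (22) also applies to Gaussian $S$, so replacing $v$ by $1$ in (b) costs $O(|v-1|\Gamma(B))$. ∎

### D.2 Gradient Bounds

**Lemma D.2.** *On $\mathcal D$, for fixed $p\ge2$ and any unit vector $e$,*
$$
\mathbb E|g_{k,i}|^p\le C_pJ'(B)\big(d^{O(c)}(1+|x_{k,i}|)\big)^p,\qquad
\mathbb E(g_k\cdot e)^2\le J'(B)\,d^{O(c)}\langle w_k^2\rangle ,
$$
*where the constant in $O(c)$ does not depend on $p$. If $\|x\|_\infty\le\log d$ and $V\le10$, then $|\mathbb Eg_{2,i}^2-\mathbb Eg_{2,j}^2|\le d^{-1/2+O(c)}$ for all $i,j$.*

*Proof.* Let $\partial_e$ be the derivative in $\theta_k$ along the tangent projection of $e$. The variable $\partial_eY^{(k)}$ is uniformly sub-Gaussian about its mean $\partial_eB_k$. For $l\ge k$,
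$$
\partial_eY^{(l+1)}=\sum_j\theta_{l+1,j}\,\phi'(Y_j^{(l)})\,\partial_eY_j^{(l)}
$$
is a weighted i.i.d. sum with mean $\partial_eB_{l+1}$. The Marcinkiewicz–Zygmund inequality therefore gives
$$
\|\partial_eY^{(K)}\|_p\lesssim p^{K/2}\Big(1+\sum_l|\partial_eB_l|\Big).
$$
Now $g_k\cdot e=2(f_\Theta-f_{\Theta^*})\psi'(Y^{(K)})\partial_eY^{(K)}$ and $|\psi'|^p\le C_p|\psi'|$. So (22) and Lemma B.2 give the first two bounds. For the first, we also use $w_{k,i}/\sqrt d\le d^{O(c)}(1+|x_{k,i}|)$.

For the last claim, obtain $X'$ from $X$ by swapping slices $i$ and $j$ in the second tensor index. Then $X'$ has the law of $X$. Consider the differences
$$
Y^{(l)}(X')-Y^{(l)}(X),\qquad Y^{*(l)}(X')-Y^{*(l)}(X),\qquad \partial_{e_j}Y^{(l)}(X')-\partial_{e_i}Y^{(l)}(X).
$$
At $l=2$, each is $O(\log d/\sqrt d)$ in every fixed $L^p$. At higher layers they are weighted i.i.d. sums. Their means are $0$, $0$ and $(\partial_{e_j}-\partial_{e_i})B_l=O(d^{-1/2+O(c)})$. The Marcinkiewicz–Zygmund inequality propagates the bound $d^{-1/2+O(c)}$ to $l=K$. Hence $\|g_{2,j}(X')-g_{2,i}(X)\|_2\le d^{-1/2+O(c)}$. ∎

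### D.3 The GELU Activation

Let $\sigma(x)=x\Phi(x)$. To *normalize* a function means to give it Gaussian mean zero and variance one.

**Proposition D.3.** *If $\phi=\psi$ is the normalization of $\sigma$, then (A1), (A2) and (A4) hold with $K=4$. For the normalization of $\sigma(\cdot+x_0)$, with $x_0\ne0$ sufficiently small, they hold with $K=3$. The latter remains true if the function is smoothly clipped at a sufficiently high level.*

*Proof.* Assumption (A1) is clear.

*Step 1: coefficients.* Put $\bar\sigma=1/(2\sqrt\pi)$. Then
$$
S_1(B):=\mathbb E\sigma(G+B)=B\Phi\big(\tfrac B{\sqrt2}\big)+\tfrac1{\sqrt2}\varphi\big(\tfrac B{\sqrt2}\big)=\tfrac B2+\bar\sigma\big(1+\tfrac34B^2-\tfrac5{96}B^4+\cdots\big).
$$
So $\alpha_3=0$ and $\alpha_1\alpha_2\alpha_4\ne0$. The functions $\sigma^2$ and $x\sigma$ have the same odd part. Therefore $\mathbb E(\sigma^2)'''(G)=\mathbb E\sigma^{(4)}(G)+3\mathbb E\sigma''(G)=\frac{13}4\bar\sigma$, and $\gamma_3\neq0$.

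Gaussian integration by parts and the bivariate orthant formula give
$$
\mathbb E\sigma(G)^2=\tfrac13+\tfrac1{2\sqrt3\pi}\approx0.4252,\qquad
\mathbb E\sigma(G)^3=3\bar\sigma\Big(\tfrac58+\tfrac{5\arcsin(1/3)}{4\pi}+\tfrac1{6\sqrt2\pi}\Big)\approx0.6751 .
$$
Hence $\kappa_3\approx1.77$. Pearson's inequality gives $\kappa_4\ge\kappa_3^2-2>0$.

*Step 2: monotonicity.* Let $S_2(B)=\mathbb E\sigma(G+B)^2$. Then $J'$ is a positive multiple of $S_2'-2\bar\sigma S_1'$. With $Q(B)=\mathbb E\Phi(G+B)^2$, we have
$$
S_2=(B^2+1)Q+2BQ'+Q'',\qquad Q'=\sqrt2\,\varphi(B/\sqrt2)\,\Phi(B/\sqrt6).
$$
Let $t=-B\ge0$ and $h(z)=\varphi(z)/\Phi(-z)$. Sampford [12] shows that $h$ is convex, that $0<h'<1$, and that $1/h(z)\le4/(3z+\sqrt{z^2+8})$ for $z\ge0$. Consequently $\varrho:=Q''/Q'=t/2+h(t/\sqrt6)/\sqrt6$ satisfies
$$
0.6\le\frac{d\varrho}{dt}\le\frac23,\qquad 0.32+0.6t\le\varrho\le\frac{1+2t}3 .
$$
Using $\sqrt{\varrho^2+4}\ge0.6\varrho+1.6$, we get
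$$
\frac Q{Q'}\le\int_0^\infty e^{-\varrho u-u^2/4}\,du\le\frac4{3\varrho+\sqrt{\varrho^2+4}}\le\frac4{2.75+2.16t}.
$$
It follows that
$$
\frac{S_2'}{Q'}=3-\frac{d\varrho}{dt}+(t-\varrho)^2-2t\frac Q{Q'}\ \ge\ \frac73+(t-\varrho)^2-\frac{8t}{2.75+2.16t}.
$$
The last fraction is at most both $0.9+0.75t$ and $1.63+t/3$, since the corresponding quadratics have negative discriminant. Also $t-\varrho\ge(t-1)/3$. Thus
$$
S_2'/Q'\ge1.43-0.75t\quad(t\ge0),\qquad S_2'/Q'\ge0.1\quad(t\ge1).
$$

On the other hand, Sampford's bound gives
$$
\frac{2\bar\sigma S_1'}{Q'}\le\frac{4/(3t+4)-t/4}{\sqrt\pi\,\Phi(-t/\sqrt6)} .
$$
This is negative for $t\ge1.74$. For $t\le1.74$, the denominator is at least $0.886-0.289t$. After clearing denominators, the comparison with $1.43-0.75t$ follows from
$$
1.04+0.46t-1.63t^2+0.64t^3>0 .
$$
This holds because AM–GM gives $1.04+0.44t^3\ge1.1t^2$ and $0.46t+0.2t^3\ge0.6t^2$. So $J'>0$ on $(-\infty,0]$.

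*Step 3: the tail.* As $t\to\infty$, we have $-S_1'\asymp te^{-t^2/4}$ and $S_2'=O(t^2e^{-t^2/3})$. Hence, for some $B_+>0$,
$$
J'(B)\asymp(1+|B|)e^{-B^2/4}\qquad(B\le B_+). \tag{23}
$$
The derivative $\sigma^{(j)}$ is bounded, and it is $O((1+|y|)^je^{-y^2/2})$ for $y\le0$. So $|\sigma^{(j)}(y)|\lesssim(1+\vartheta)^je^{\vartheta y+\vartheta^2/2}$ for every $\vartheta\ge0$. Taking $\vartheta=|B|/2$ gives (2).

*Step 4: shifting and clipping.* A shift replaces $S_2'-2\bar\sigma S_1'$ by $S_2'-2S_1(x_0)S_1'$, evaluated at $B+x_0$. Since $|S_1'(B)|\lesssim(1+|B|)e^{-B^2/4}$, estimate (23) persists in the variable $B+x_0$. So (A4) holds, with $\vartheta=\max(0,-B-x_0)/2$. Now $\alpha_3$ is proportional to $S_1'''(x_0)=-\frac54\bar\sigma x_0+o(x_0)\ne0$, and $\kappa_3\ne0$ by continuity.

Clipping at level $T$ changes $S_1'$ and $S_2'$ by $o_T(1)e^{-B^2/4}$ for $B\le B_+$. It changes the Gaussian moments by $o_T(1)$. So all of these conclusions persist for large $T$. ∎
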